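# Near-Smallest Abductive Explanations for All Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abductive explanation of an election is a minimal set of entries of the rank matrix that forces a given candidate to win. We study how closely a polynomial-time algorithm can approach the size $\mathrm{opt}$ of a smallest explanation, with $n$ voters and $m$ candidates. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that takes any scoring vector and returns an explanation of size at most $(1+\varepsilon)\,\mathrm{opt}+n$. Unless P = NP, both error terms are needed at this level of generality: $\varepsilon$ cannot be set to zero, and no coefficient of $n$ below one works for all $\varepsilon$. For the Borda rule, and for $k$-approval with $k\le m/2$, we remove the additive term and obtain a polynomial-time approximation scheme. We also prove that the exact problem is NP-complete for Borda.

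## 1 Introduction

A voter who doubts the outcome of an election can be shown all the ballots, but this does not tell her which preferences decided it. Contet, Grandi and Mengin [6] proposed to show an *abductive explanation* (AXp) instead. This is a minimal collection of facts of the form "voter $i$ ranks candidate $c$ in position $j$" that implies the outcome. For scoring rules, one AXp can be found in polynomial time.

An election usually has many AXps, so one wants a smallest one. The algorithm of [6] for this task repeatedly solves minimum hitting set problems, and its running time limited their experiments to twelve voters and four candidates. Yet the applications that motivate such explanations, in digital democracy for instance, have many voters and many alternatives. To our knowledge, neither a hardness result nor a nontrivial approximation guarantee has been published for this problem.

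The problem resembles set cover, since the chosen entries must rule out every rival of the winner. It has two further complications. An entry can be useless until all the entries above it are shown, and the weights of a scoring rule can span exponentially many orders of magnitude. We show that the problem can nevertheless be solved almost optimally for every scoring rule.

**Our contribution.** Let $\mathrm{opt}$ be the size of a smallest AXp in an election with $n$ voters and $m$ candidates. Our main result, in Section 3, is a deterministic algorithm that returns an AXp of size at most

$$(1+\varepsilon)\,\mathrm{opt}+\min\{n,\mathrm{opt}\}.$$

It runs in polynomial time for every fixed $\varepsilon>0$, with the scoring vector as part of the input. When $n\ge 24m/\varepsilon^2$, a simpler algorithm attains ratio $1+2\varepsilon$ by solving one linear program.

In Section 4 we derive a polynomial-time approximation scheme (PTAS) for Borda and for $k$-approval with $k\le m/2$. We also show that the exact problem is NP-complete for Borda.

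In Section 5 we show that the general guarantee is tight in three respects.

- For every $\delta\in(0,1]$ there is an $\varepsilon>0$ such that size $(1+\varepsilon)\,\mathrm{opt}+(1-\delta)n$ is NP-hard to achieve.
- Size $\mathrm{opt}+n^b$ is NP-hard to achieve, for every constant $b$.
- Unless FPT = W[1], the exponent of the running time must depend on $\varepsilon$.

**Related work.** The closest work is [6], which introduces the model and proves the tight lower bound $n-\lfloor n/m\rfloor$ on the size of Borda AXps. Its authors later studied explanations made of pairwise comparisons, for tournament winners [7] and losers [8]. In that feature space a smallest explanation of a Borda winner can be computed in polynomial time [7], in contrast with our Theorem 9.

Smallest certificates also arise in vote elicitation. Conitzer and Sandholm [5] prove that choosing the fewest whole ballots that determine a Borda winner is NP-hard. Shah and Yu [18] elicit ballots from the top down and obtain an $O(\sqrt m)$-competitive online algorithm for Borda. Their benchmark uses only prefixes of ballots, while an AXp may use any entries. For certifying the best of several predictors, Kuboyama [15] rounds a basic solution of a linear program, with additive error linear in the number of competitors. In a related auditing problem, Bui and Mai [2] prove that a logarithmic approximation factor is unavoidable unless P = NP.

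We use randomized rounding [17], alterations [19] and conditional expectations [16]. Adding a small independent second sample is known as sprinkling in random graph theory [1]. Our heads and pins correspond to the sorted and random accesses of Fagin, Lotem and Naor [11], and the sum of levels in Section 3.3 plays the role of their threshold. We strengthen our linear program in the spirit of knapsack-cover inequalities [3]. The new ingredients are a repair bound that does not depend on the weights (Lemma 3), and a way to avoid paying for repairs on most candidates (Lemma 7).

## 2 Preliminaries

We recall the setting of [6] and then rewrite explanations in a form suited to linear programming. We write $x^+=\max\{x,0\}$.

### 2.1 Elections and scoring rules

There are $n$ voters and a set $\mathcal C$ of $m\ge2$ candidates. Row $i$ of the *rank matrix* $\mathcal R$ lists the candidates in the order of voter $i$, best first. A scoring vector consists of rational weights $s_1\ge\dots\ge s_m$, not all equal, written in binary. After a shift we may assume $s_m=0$. Let $z\ge1$ be the number of zero weights.

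Candidate $c$ receives $\sigma_i(c)=s_j$ points from row $i$ if it is in position $j$. The winners are the candidates that maximize $\sigma(c)=\sum_i\sigma_i(c)$. Borda has $s_j=m-j$. The vector of $k$-approval has $k$ ones followed by zeros, and $k$-veto is $(m-k)$-approval. We fix a winner $w$ and call the other candidates *rivals*.

### 2.2 Necessary winners and explanations

A *partial rank matrix* $\mathcal X\subseteq\mathcal R$ keeps some entries *locked* and leaves the others *free*. Its size $|\mathcal X|$ is the number of locked entries.

**Definition 1.** A partial rank matrix $\mathcal X\subseteq\mathcal R$ is a *weak AXp* if $w$ is a winner in every completion of $\mathcal X$. An *AXp* is an inclusion-minimal weak AXp. We denote by $\mathrm{opt}$ the smallest size of an AXp.

Let $\sigma^{\min}_{\mathcal X}(c)$ and $\sigma^{\max}_{\mathcal X}(c)$ be the least and greatest scores of $c$ over all completions. They are computed row by row, by placing a free candidate in the last or the first free position.

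**Proposition 1** ([6], building on [14]). *$\mathcal X$ is a weak AXp if and only if $\sigma^{\min}_{\mathcal X}(w)\ge\sigma^{\max}_{\mathcal X}(c)$ for every rival $c$.*

Hence a weak AXp can be shrunk to an AXp in polynomial time, and it suffices to construct weak AXps. An empty row contributes $-s_1$ to $\sigma^{\min}_{\mathcal X}(w)-\sigma^{\max}_{\mathcal X}(c)$, and any other row contributes at most $s_1$. Therefore

$$\mathrm{opt}\ge n/2. \tag{1}$$

### 2.3 Plans

**Definition 2.** An *option* for row $i$ is a triple $(a,b,P)$ with $0\le a,b\le m-1$ and $P\subseteq\mathcal C$. It locks the first $a$ entries (the *head*), the last $b$ entries (the *tail*), and the candidates in $P$ (the *pins*). Its *cost* is $a+b+|P|$. The *loss* of a candidate $c$ is

$$\ell_i(c)=\begin{cases}0&\text{if $c$ is locked,}\\ s_{a+1}-\sigma_i(c)&\text{if $c$ is a free rival,}\\ \sigma_i(w)-s_{m-b}&\text{if $c=w$ is free.}\end{cases}$$

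A *plan* chooses one option per row. Its cost and its losses $\ell(c)$ are the sums over the rows. It is *tail-free* if all tails are empty. It is *valid* if

$$\ell(w)+\ell(c)\le\sigma(w)-\sigma(c)\quad\text{for every rival }c. \tag{2}$$

Losses are nonnegative, and they do not increase when a head, a tail or a set of pins is enlarged.

**Example 1.** Consider the following Borda election and AXp for $w=A$, taken from [6]:

$$\mathcal R=\begin{bmatrix}A&B&C&D\\B&C&D&A\\A&D&C&B\\D&C&A&B\end{bmatrix},\qquad \mathcal X=\begin{bmatrix}A&B&\cdot&\cdot\\\cdot&C&D&\cdot\\A&D&\cdot&\cdot\\\cdot&\cdot&\cdot&B\end{bmatrix}.$$

Rows 1 and 3 have heads of length two, row 2 has two pins, and row 4 has a tail of length one. The losses of $A,B,C,D$ are $0,1,1,1$ and their scores are $7,5,6,6$, so this plan of cost 7 is valid. Replacing the tail by pins on $A$ and $B$ gives a valid tail-free plan of cost 8.

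Let $\mathrm{opt}_0$ be the least cost of a valid tail-free plan. Fix a smallest AXp, and let $u$ be the number of its rows in which $w$ is free and the last free position has positive weight.

**Lemma 2.** *The entries locked by a valid plan form a weak AXp whose size is at most the cost of the plan. Some valid plan has cost $\mathrm{opt}$. Moreover,*

$$\mathrm{opt}\le\mathrm{opt}_0\le\mathrm{opt}+u\qquad\text{and}\qquad u\le\min\{n,\mathrm{opt}/z\}.$$

*Proof.* In any completion of the locked entries, $w$ scores at least $\sigma(w)-\ell(w)$ and a rival $c$ scores at most $\sigma(c)+\ell(c)$. With (2), this proves the first claim and $\mathrm{opt}\le\mathrm{opt}_0$.

Let $\mathcal X$ be the fixed smallest AXp. By minimality, every row has a free entry. In each row, take the longest locked prefix as head, the longest locked suffix as tail, and the other locked entries as pins. This plan costs $\mathrm{opt}$. It satisfies $\sigma^{\min}_{\mathcal X}(w)=\sigma(w)-\ell(w)$ and $\sigma^{\max}_{\mathcal X}(c)=\sigma(c)+\ell(c)$, so it is valid by Proposition 1.

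Now replace every tail by pins on its members, and pin $w$ in the $u$ rows described above. No loss increases, so $\mathrm{opt}_0\le\mathrm{opt}+u$. Each of these $u$ rows has at least $z$ locked entries in $\mathcal X$, so $u\le\mathrm{opt}/z$. ∎

## 3 Computing near-smallest explanations for scoring rules

Throughout this section $1/\varepsilon$ is a positive integer. We first describe our rounding procedure, then apply it to large electorates, and finally treat the general case.

### 3.1 Rounding a random plan

A *random plan* draws an option $O_i$ for each row independently. We describe it by linear programming variables. Let $x_{iab}$ be the probability that row $i$ has head length $a$ and tail length $b$. Let $y_{iabc}$ be the probability that this happens and $c$ is pinned. We require

$$\sum_{a,b}x_{iab}=1,\qquad 0\le y_{iabc}\le x_{iab}.$$

The expected cost, losses and numbers of pins are linear in $(x,y)$, as is the expectation of any function of one head length. Conversely, every such $(x,y)$ is realized by a random plan with polynomially many options per row. Draw $(a,b)$, draw $\xi$ uniformly in $(0,1]$, and pin $c$ when $\xi\le y_{iabc}/x_{iab}$.

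The *join* of two options takes the longer head, the longer tail and the union of the pins. To *sprinkle* a random plan, draw in each row two independent options $O_i,O_i'$ and an independent coin. With probability $\varepsilon$ let $\tilde O_i$ be the join of $O_i$ and $O_i'$, and otherwise let $\tilde O_i=O_i$. Sprinkling multiplies each expected head length, tail length and number of pins by at most $1+\varepsilon$.

Let $\omega_i$ consist of the two options and the coin of row $i$. Call a random variable *simple* if it is given explicitly as a sum of polynomially many products $\prod_i f_i(\omega_i)$, with rational values of polynomial length. Sums of polynomially many simple variables are simple, and so is the product of two. Conditional expectations of a simple variable $\Phi$ can be computed exactly in polynomial time. By fixing the $\omega_i$ one at a time, we can therefore find deterministically an outcome with $\Phi\le\mathbb E\Phi$.

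The next lemma says that, after sprinkling, $O(1/\varepsilon)$ corrections suffice on average to bring a sum down to its original mean.

**Lemma 3.** *For each row $i$, let $Z_i$ be a nonnegative rational function of its option that does not increase when the option is enlarged. Let $J$ be the least number of terms that must be deleted from $\sum_iZ_i(\tilde O_i)$ to make it at most $\sum_i\mathbb E Z_i(O_i)$. One can construct in polynomial time a simple variable $\Psi\ge J$ such that*

$$\mathbb E\Psi\le\frac{12}{\varepsilon}\qquad\text{and}\qquad\mathbb E[\Psi h]\le\frac{24}{\varepsilon}\,\mathbb E h$$

*for every nonnegative $h$ that depends on a single $\omega_i$.*

*Proof sketch.* Fix a threshold and count the terms above it. Sprinkling lowers the mean of this count by $\varepsilon$ times its original variance. As a result, the count exceeds its original mean by $j$ with probability at most $(1+\varepsilon)^{-j}$, whatever the variance. Averaging over thresholds, in place of a union bound, removes all dependence on the weights. The full proof is in Appendix A. ∎

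We write $J_c$ and $\Psi_c$ for the variables obtained with $Z_i=\ell_i(c)$. To *repair* $c$ is to add pins on $c$ in the $J_c$ rows where its loss is largest. After the repair, the loss of $c$ is at most its expected loss in the original random plan.

### 3.2 Large electorates

**Theorem 4.** *For any scoring vector, an AXp of size at most $(1+\varepsilon)\,\mathrm{opt}+12m/\varepsilon$ can be computed in time polynomial in the input size and $1/\varepsilon$. If $n\ge24m/\varepsilon^2$, its size is at most $(1+2\varepsilon)\,\mathrm{opt}$.*

*Proof.* Compute a random plan of least expected cost that satisfies (2) in expectation. By Lemma 2 its expected cost is at most $\mathrm{opt}$. Let $\Phi$ be the cost of the sprinkled plan plus $\sum_{c\in\mathcal C}\Psi_c$. Find an outcome with

$$\Phi\le\mathbb E\Phi\le(1+\varepsilon)\,\mathrm{opt}+12m/\varepsilon,$$

and repair every candidate. The resulting plan is valid and costs at most $\Phi$. The last claim follows from (1). ∎

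### 3.3 Arbitrary electorates

When there are many candidates, a smallest explanation may mention few of them, or mention each only once. We then cannot afford even one extra pin per candidate. Our main theorem avoids this expense.

**Theorem 5.** *There is a deterministic algorithm that, given a rank matrix, any scoring vector, a winner and $\varepsilon$, returns an AXp of size at most*

$$(1+\varepsilon)\,\mathrm{opt}+\min\{n,\ \mathrm{opt}/z\}.$$

*Its running time is $(nm)^{O(\varepsilon^{-4})}$ times a polynomial in the input size.*

Since $u\le\mathrm{opt}$, we have $(1+6\varepsilon)(\mathrm{opt}+u)\le(1+12\varepsilon)\,\mathrm{opt}+u$. So Theorem 5 follows from Lemma 2 and the next proposition, applied with $\varepsilon/12$.

**Proposition 6.** *For $\varepsilon\le1/7$, a valid tail-free plan of cost at most $(1+6\varepsilon)\,\mathrm{opt}_0$ can be computed within the time bound of Theorem 5.*

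The rest of this section proves the proposition. The idea is to lengthen a few short heads. This creates slack for all rivals at once, and most rivals then need no repair. Set

$$T=12/\varepsilon^2,\qquad\lambda=6T/\varepsilon,\qquad L=3\lambda,\qquad K=L/\varepsilon.$$

If $n<K+L$, enumerate all head lengths and all sets of rows in which $w$ is pinned. The constraints (2) then concern each rival separately, and we try all $2^n$ sets of pins for each. This finds an optimal tail-free plan within the time bound. From now on $n\ge K+L$.

**Levels.** In a tail-free plan with head lengths $a_i$, call $\theta_i=s_{a_i+1}$ the *level* of row $i$. Define the *slack* of the plan as

$$G=\sigma(w)-\ell(w)-\sum_i\theta_i.$$

For a rival $c$ and a set $S$ of rows, let

$$e_c(\theta,S)=\sum_{i\in S}\bigl(\sigma_i(c)-\theta_i\bigr)+\sum_{i\notin S}\bigl(\sigma_i(c)-\theta_i\bigr)^+.$$

If $c$ is pinned exactly in the rows of $S$, then $\sigma(c)+\ell(c)=\sum_i\theta_i+e_c(\theta,S)$. Thus constraint (2) for $c$ is equivalent to

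$$e_c(\theta,S)\le G. \tag{3}$$

**Guesses.** Fix a valid tail-free plan of cost $V=\mathrm{opt}_0$. Let $G^*$ be its slack and $\pi^*_c$ its number of pins on $c$. Sort its rows by increasing head length. Let $A$ be the first $L$ rows and $A'$ the last $K$ rows. We guess $V$, $A$, $A'$ and the head lengths in $A\cup A'$.

Let $d$ be the largest head length in $A$, and $D\ge d$ the smallest in $A'$. Put $\Delta=s_{d+1}-s_{D+1}$. Since $KD\le V$, we have

$$LD\le\varepsilon V. \tag{4}$$

In a row of $A\cup A'$ we *allow* only the guessed head length. In any other row we allow the lengths from $d$ to $D$. Let $\beta_i$ be the highest allowed level of row $i$. All its allowed levels lie in $[\beta_i-\Delta,\beta_i]$.

For a rival $c$ and $0\le j\le n$, let $e_c[j]=\min_{|S|\le j}e_c(\beta,S)$. This minimum is found by choosing the rows with the largest positive values of $\beta_i-\sigma_i(c)$. Our last guess is

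$$g=\max_{c\ne w}e_c[\pi_c^*],$$

which is one of at most $m(n+1)$ known numbers. Since $e_c$ is nonincreasing in each level, (3) gives $g\le G^*$.

Let $r_c$ be the least $j$ with $e_c[j]\le g$, so that $r_c\le\pi^*_c$. Let $S_c$ be a set of at most $r_c$ rows with $e_c(\beta,S_c)\le g$.

There are $(nm)^{O(K)}$ guesses in total. We analyse the correct one.

**The linear program.** Let $\pi_c$ denote the number of pins on $c$. We compute a tail-free random plan with allowed head lengths that satisfies (2) in expectation, together with

$$\mathbb E[\text{cost}]\le V,\qquad\mathbb EG\ge g,\qquad\mathbb E\pi_c\ge r_c\ \text{ for every rival }c. \tag{5}$$

These constraints are linear, and the fixed optimal plan satisfies them.

A rival is *light* if $\mathbb E\pi_c<T$. All other candidates, including $w$, are *heavy*. By (1) we have $V\ge n/2\ge T$, so there are at most $V/T+1\le2V/T$ heavy candidates.

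**Rounding.** Sprinkle the random plan, and let $\tilde\theta_i$ and $\tilde\pi_c$ be its levels and numbers of pins. Apply Lemma 3 once more, with $Z_i=(\theta_i-\beta_i+\Delta)^+$, to obtain $J_0\le\Psi_0$. On allowed options we have $Z_i=\theta_i-\beta_i+\Delta\in[0,\Delta]$. Hence

$$\sum_i\tilde\theta_i\le\sum_i\mathbb E\theta_i+J_0\Delta. \tag{6}$$

Next, extend the head of every row in $A$ to length $D$. Denote the final head lengths and levels by $\hat a_i$ and $\hat\theta_i$. Let $H_c$ be the number of final heads that contain $c$.

**Lemma 7.** *Suppose that $w$ keeps its sprinkled pins and is repaired. Then constraint (2) holds for a rival $c$ in each of the following cases:*

1. *$c$ keeps its sprinkled pins and is repaired;*
2. *$c$ is pinned exactly in the rows of $S_c$, and $J_0+r_c+H_c\le L$.*

*Proof.* Extending heads increases no loss. In the first case, the losses of $w$ and $c$ are therefore at most their expectations in the random plan, and these satisfy (2).

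For the second case, put $\delta_i=\beta_i-\hat\theta_i$. We have $\delta_i\ge\Delta$ for $i\in A$, and $0\le\delta_i\le\Delta$ for $i\notin A$. For $i\in A$ we also have $\tilde\theta_i=\beta_i$. By (5), (6) and the repair of $w$, the final slack satisfies

$$\hat G\ge g-J_0\Delta+\sum_{i\in A}\delta_i.$$

Let $I$ consist of the rows of $S_c$ and the rows whose final head contains $c$, so that $|I|\le r_c+H_c$. If $i\notin I$, then $\sigma_i(c)\le\hat\theta_i\le\beta_i$, and row $i$ contributes zero to both $e_c(\hat\theta,S_c)$ and $e_c(\beta,S_c)$. If $i\in I$, its two contributions differ by at most $\delta_i$. Thus $e_c(\hat\theta,S_c)\le g+\sum_{i\in I}\delta_i$, and

$$\begin{aligned}\hat G-e_c(\hat\theta,S_c)&\ge\sum_{i\in A\setminus I}\delta_i-\sum_{i\in I\setminus A}\delta_i-J_0\Delta\\&\ge\Delta\bigl(|A\setminus I|-|I\setminus A|-J_0\bigr)=\Delta\,(L-|I|-J_0)\ge0.\end{aligned}$$

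This is (3). ∎

We choose the outcome of the sprinkling by means of the simple variable

$$\begin{aligned}\Phi={}&\Bigl(\sum_i\hat a_i+\sum_{c\text{ heavy}}\tilde\pi_c+\sum_{c\text{ light}}r_c\Bigr)+\sum_{c\text{ heavy}}\Psi_c\\&+\frac1\lambda\sum_{c\text{ light}}(\tilde\pi_c+\Psi_c)H_c+\frac{2V}{\lambda}\Psi_0 .\end{aligned}$$

> **Algorithm 1: Finding a near-optimal tail-free plan** (for $n\ge K+L$)
>
> For each guess:
> 1. Compute the numbers $r_c$ and the sets $S_c$, and solve the linear program. Skip the guess if this fails.
> 2. Find an outcome of the sprinkling with $\Phi\le\mathbb E\Phi$.
> 3. For each light rival $c$ with $H_c\le\lambda$, replace its pins by pins in the rows of $S_c$.
> 4. Repair every other candidate.
> 5. Extend the heads in $A$ to length $D$.
>
> Return the cheapest valid plan found.

*Proof of Proposition 6.* For the correct guess, we bound the expectations of the four terms of $\Phi$.

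By (4) and (5), the first term has expectation at most $(1+\varepsilon)V+LD\le(1+2\varepsilon)V$. In particular,

$$\sum_c\mathbb EH_c=\sum_i\mathbb E\hat a_i\le2V.$$

The second term has expectation at most $(2V/T)(12/\varepsilon)=2\varepsilon V$.

For the third term, write $H_c=\sum_ih_{ic}$, where $h_{ic}$ indicates that the final head of row $i$ contains $c$. This indicator depends only on $\omega_i$. Row $i$ contributes at most one to $\tilde\pi_c$, and the other rows are independent of $h_{ic}$. For a light rival, Lemma 3 therefore gives

$$\mathbb E\bigl[(\tilde\pi_c+\Psi_c)h_{ic}\bigr]\le\Bigl(1+2T+\frac{24}\varepsilon\Bigr)\mathbb Eh_{ic}\le3T\,\mathbb Eh_{ic}.$$

So the third term has expectation at most $6TV/\lambda=\varepsilon V$.

The fourth term has expectation at most $24V/(\varepsilon\lambda)\le\varepsilon V$.

The chosen outcome thus satisfies $\Phi\le(1+6\varepsilon)V<2V$. All terms of $\Phi$ are nonnegative, so $J_0\le\Psi_0<\lambda$. A rival treated in step 3 has $r_c<T\le\lambda$ and $H_c\le\lambda$, hence $J_0+r_c+H_c\le L$. By Lemma 7 the plan is valid.

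It remains to bound the cost. A rival treated in step 3 has at most $r_c$ pins. Every other candidate has at most $\tilde\pi_c+\Psi_c$ pins, and if it is light then $H_c/\lambda>1$. So the plan costs at most $\Phi\le(1+6\varepsilon)V$. Each guess takes polynomial time, and $K=216/\varepsilon^4$. ∎

## 4 Smallest abductive explanations for Borda

The additive error in Theorem 5 comes only from the $u$ rows that guarantee points to $w$ without mentioning it. Under Borda such rows are rare.

**Theorem 8.** *Finding a smallest AXp admits a PTAS for the Borda rule. It also admits a PTAS on any class of scoring vectors with $z\ge\varphi(m)$, where $\varphi$ is a fixed function tending to infinity. This includes $k$-approval with $k\le m/2$, and all rules that give points to a bounded number of positions.*

*Proof.* For Borda we average the margins over the rivals, as in the lower bound of [6]. Consider a row of the fixed smallest AXp with $x\le m-1$ locked entries. At least $m-1-x$ rivals are free, and each of them can score at least $m-1-x$. So the maximal score of a rival in this row is on average at least

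$$(m-1-x)^2/(m-1)\ge m-1-2x.$$

The minimal score of $w$ in the row is at most $m-1$, and it is at most $x$ if $w$ is free. Summing over the rows and using Proposition 1 gives $0\le3\,\mathrm{opt}-u(m-1)$. Hence $u\le3\,\mathrm{opt}/(m-1)$.

For the other classes, $u\le\mathrm{opt}/\varphi(m)$ by Lemma 2. In both cases there is a constant $m_0$, depending on $\varepsilon$, such that $u\le\varepsilon\,\mathrm{opt}$ whenever $m\ge m_0$. Proposition 6 then gives ratio $(1+6\varepsilon)(1+\varepsilon)$.

If $m<m_0$ and $n\ge24m/\varepsilon^2$, we apply Theorem 4. In the remaining case $nm$ is bounded by a constant, and we try all partial rank matrices. ∎

**Theorem 9.** *For the Borda rule, it is NP-complete to decide whether a given winner has an AXp of size at most a given bound.*

*Proof sketch.* We reduce from Clique. A single ballot ranks $w$ very low, which forces the heads to have a large total length. A rival that appears in many heads must also be pinned somewhere. So the heads must be long while using few distinct frequent rivals, and these rivals form a clique. The full proof is in Appendix B. ∎

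Since $\mathrm{opt}\le nm$, Theorem 9 also rules out a fully polynomial approximation scheme for Borda, unless P = NP.

## 5 Limits of approximation

We first show that the additive error of one entry per ballot is optimal.

**Theorem 10.** *For every $\delta\in(0,1]$ there are constants $k$ and $\varepsilon>0$ such that, under $k$-veto, it is NP-hard to find an AXp of size at most $(1+\varepsilon)\,\mathrm{opt}+(1-\delta)n$. In particular, some $k$-veto rule has no PTAS unless P = NP.*

*Proof sketch.* In our instances, each ballot that does not veto $w$ must either show $w$ or show all its vetoes. The ballots that show $w$ act as a vertex cover of a hypergraph. It is hard to tell whether almost no vertices or almost all of them are needed. The full proof is in Appendix C. ∎

The multiplicative error and the form of the running time are also necessary, even on a class of rules that has a PTAS.

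**Theorem 11.** *Fix an integer $b\ge1$, and consider $k$-approval with $k\le m/2$ given in the input.*

1. *It is NP-hard to find an AXp of size at most $\mathrm{opt}+n^b$.*
2. *Let $f$ be any computable function. Unless FPT = W[1], no algorithm finds an AXp of size at most $(1+\varepsilon)\,\mathrm{opt}+n^b$ in time $f(1/\varepsilon)(nm)^{O(1)}$. Under the Exponential Time Hypothesis, none does so in time $f(1/\varepsilon)(nm)^{o(\varepsilon^{-1/3})}$.*

*Proof sketch.* In our instances, a small explanation must reveal ballots that approve disjoint sets of rivals. We encode Clique as such a packing problem. A standard use of the Hadamard code makes every nonempty intersection large. The full proof is in Appendix D. ∎

## 6 Conclusions and future work

For every scoring rule and every fixed $\varepsilon$, a smallest abductive explanation can be approached in polynomial time up to a factor $1+\varepsilon$ and one entry per ballot. Neither error can be avoided in general unless P = NP. For Borda the exact problem is NP-complete, and the factor $1+\varepsilon$ alone suffices.

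Three questions remain. First, the exponent in Theorem 5 is far too large for practical use. Theorem 11 shows that it must grow for approval rules, but Borda might admit a scheme with a fixed exponent. Second, the best purely multiplicative ratio over all scoring rules is unknown: Theorem 5 gives $2+\varepsilon$, and Theorem 10 gives a lower bound above one. Third, the algorithm of Theorem 4 needs a single linear program, whose value is a lower bound on $\mathrm{opt}$. We have not tested it, but it may allow the experiments of [6] to be extended to large electorates with a certified error.

## Appendix

Notation introduced in each part is local to that part.

### A Proof of Lemma 3

Let $Y_i=\min\{Z_i(O_i),Z_i(O_i')\}$ if row $i$ uses the join, and $Y_i=Z_i(O_i)$ otherwise. Then $Z_i(\tilde O_i)\le Y_i$. Replacing the terms by the $Y_i$ can only increase $J$, so we do so.

Put $\rho=1+\varepsilon$. For $t\ge0$ define

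$$p_i(t)=\Pr[Z_i(O_i)>t],\qquad\mu(t)=\sum_ip_i(t),\qquad N(t)=|\{i:Y_i>t\}|.$$

Note that $\sum_i\mathbb EZ_i(O_i)=\int_0^\infty\mu(t)\,dt$.

**An exponential moment.** With $p=p_i(t)$ we have $\Pr[Y_i>t]=p-\varepsilon p(1-p)$. We claim that

$$\mathbb E\rho^{\mathbf 1[Y_i>t]}=1+\varepsilon p-\varepsilon^2p(1-p)\le\rho^p.$$

Indeed, the right side minus the left side vanishes at $p=0$ and at $p=1$. Its second derivative is $\rho^p\ln^2\rho-2\varepsilon^2\le0$, so it is concave and hence nonnegative on $[0,1]$. By independence,

$$Q(t):=\frac{\rho^{N(t)}}{\mathbb E\rho^{N(t)}}\ge\rho^{N(t)-\mu(t)}. \tag{7}$$

Moreover, $Q(t)$ is a product $\prod_iq_i(\omega_i)$ with $\mathbb Eq_i=1$ and $0<q_i\le\rho\le2$. Thus $\mathbb EQ(t)=1$, and $\mathbb E[Q(t)h]\le2\,\mathbb Eh$ whenever $h\ge0$ depends on a single $\omega_i$.

**A bound on $J$.** For an integer $j\ge0$, let $t_j=\min\{t\ge0:\mu(t)\le j\}$. The minimum exists because $\mu$ is a nonincreasing right-continuous step function that is eventually zero. Let $\bar Q_j$ be the average of $Q(t)$ over $[0,t_j)$, with $\bar Q_j=1$ if $t_j=0$. We show that

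$$J>2j\quad\Longrightarrow\quad\rho^{-j}\bigl(1+Q(t_j)+\bar Q_j\bigr)\ge1. \tag{8}$$

If $N(t_j)>2j$, then $Q(t_j)\ge\rho^j$ by (7), and we are done. Otherwise, the sum that remains after deleting the $2j$ largest terms equals

$$\int_0^\infty(N(t)-2j)^+dt=\int_0^{t_j}(N(t)-2j)^+dt.$$

Since $J>2j$, this exceeds $\int_0^{t_j}\mu(t)\,dt$. So $t_j>0$, and the function $y(t)=(N(t)-2j)^+-\mu(t)$ has a positive average over $[0,t_j)$. By Jensen's inequality, the average of $\rho^{y(t)}$ is at least one. On this interval $\mu(t)>j$, and so

$$\rho^{y(t)}\le\rho^{-\mu(t)}+\rho^{N(t)-\mu(t)-2j}\le\rho^{-j}\bigl(1+Q(t)\bigr).$$

Averaging proves (8).

**The variable $\Psi$.** We have $J\le2\,|\{j\in\{0,\dots,n\}:J>2j\}|$. By (8),

$$J\le\Psi:=2\sum_{j=0}^n\rho^{-j}\bigl(1+Q(t_j)+\bar Q_j\bigr).$$

The variable $Q(t)$ changes with $t$ only at the polynomially many possible values of the $Z_i$. Hence $\Psi$ is a nonnegative combination of the constant $1$ and polynomially many variables $Q(t)$, and it is simple. Its coefficients sum to at most $6\rho/\varepsilon\le12/\varepsilon$. Both bounds of the lemma now follow from the properties of $Q(t)$. ∎

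### B Proof of Theorem 9

Membership in NP follows from Proposition 1. For hardness we reduce from Clique [12]. Consider a graph with vertex set $\mathcal V$ of size $\nu$, and an integer $k$ with $2\le k\le\nu$. Put

$$t=\nu(\nu-1),\quad F=(\nu-1)k+k(k-1),\quad N=tk+k+3,\quad R=N(t+F),\quad B=R+k+1.$$

Note that $F\le2t$. The *rank* of a candidate in a row is its position minus one. Borda winners minimize total rank.

**The election.** The candidates are $w$, the vertices, $2B+1$ dummies, and $k+1$ private candidates for each of the $t$ ordered pairs $p=(v,v')$ of distinct vertices. The list $\Lambda_p$ consists of $v$, then $v'$ if $vv'$ is an edge, then the private candidates of $p$.

For each $p$ there are $N$ rows *of type $p$*. They begin with $w$, continue with $\Lambda_p$, and end arbitrarily. One *special* row lists $R$ dummies, then $w$, then all the other candidates.

The total rank of $w$ is $R$. A rival that is not a dummy has rank above $R$ in the special row. A dummy has total rank at least $3Nt\ge R$. So $w$ is a winner.

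For a set $S$ of at most $k$ rivals, let $f_p(S)$ be the length of the longest prefix of $\Lambda_p$ contained in $S$. If $S\cap\mathcal V$ spans $e$ edges, then

$$\sum_pf_p(S)\le(\nu-1)|S\cap\mathcal V|+2e+|S\setminus\mathcal V|\le(\nu-1)k+2e.$$

Hence $\sum_pf_p(S)\ge F$ implies that $S$ is a $k$-clique. For a $k$-clique the sum equals $F$.

**A clique gives $\mathrm{opt}\le B$.** Let $S$ be a $k$-clique. Lock the first $1+f_p(S)$ entries of every row of type $p$, which makes $R$ entries in total. In the special row, lock $w$ and the members of $S$. The size is $B$.

In every completion, $w$ has total rank $R$ and the members of $S$ have total rank above $R$. Every other rival is free in all rows, so its total rank is at least the total length of the locked prefixes, which is $R$. So this is a weak AXp.

**If $\mathrm{opt}\le B$, there is a clique.** Let $\mathcal X$ be an AXp with $|\mathcal X|\le B$. Let $a_i$ be the length of the longest locked prefix of row $i$, and put $H=\sum_ia_i\le B$.

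Some dummy is free in all rows, and it can obtain total rank $H$. If $w$ were free in some row, it could obtain rank at least $m-1-B>B$ there, contradicting Proposition 1. So $w$ is locked in all rows, and $H=R+G$ for some $G\ge0$.

Let $S$ be the set of rivals that are locked outside the longest locked prefix in some row. Then $H+|S|\le B$, so $G+|S|\le k+1$. A rival $c\notin S$ can obtain total rank $H-\sum_i(a_i-\mathrm{rank}_i(c))^+$. Therefore

$$\sum_i\bigl(a_i-\mathrm{rank}_i(c)\bigr)^+\le G\qquad\text{for every rival }c\notin S. \tag{9}$$

Every row has a rival outside $S$ with rank at most $|S|+1$. By (9), $a_i\le|S|+1+G\le k+2\le R$ for all $i$. So the locked entry of $w$ in the special row lies outside the locked prefix. It has not been counted yet, and thus $G+|S|\le k$.

The first member of $\Lambda_p$ outside $S$ has rank $1+f_p(S)$ in all rows of type $p$. By (9), the locked prefixes of these rows have total length at most $N(1+f_p(S))+G$. Adding the special row gives

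$$N(t+F)\le H\le N\Bigl(t+\sum_pf_p(S)\Bigr)+tk+k+2.$$

Since $N>tk+k+2$, we obtain $\sum_pf_p(S)\ge F$. So $S$ is a $k$-clique. ∎

### C Proof of Theorem 10

We use the following theorem of Dinur, Guruswami, Khot and Regev [9], in the unweighted bounded-degree form given by Guruswami and Lee [13, Theorem 5 and Appendix B.2].

> For every $q\ge3$ and $\eta>0$ there is a constant $k$ for which the following problem is NP-hard. Given a $q$-uniform hypergraph with $\nu$ vertices and maximum degree at most $k$, distinguish the case where some vertex cover has size at most $(1+\eta)\nu/(q-1)$ from the case where every vertex cover has size at least $(1-\eta)\nu$.

Choose $\eta=\delta/8$ and $q\ge1+8/\delta$. We may assume that $k\ge2$ and that $\nu$ exceeds any given constant. Let $\mathcal H$ be the disjoint union of $q-1$ copies of the input hypergraph, and let $\tau$ be the size of its smallest vertex cover.

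**The election.** The candidates are $w$, the edges of $\mathcal H$, and some *fillers*. Each vertex of $\mathcal H$ has a row, which vetoes the edges containing that vertex. For each original vertex $v$, we create $k-\deg(v)$ fillers, each vetoed by all $q-1$ copies of $v$. Finally, $q-1$ extra rows all veto $w$ and the same $k-1$ new fillers.

Every row vetoes exactly $k$ candidates, and $n=(q-1)(\nu+1)$. Edges receive $q$ vetoes, while $w$ and the fillers receive $q-1$. So $w$ is a winner. Counting vetoes gives $(q-1)m\le kn\le qm$. In particular $m\ge2k$ for large $\nu$.

Put $W=(q-1)(m-1)\le kn$. We claim that

$$\mathrm{opt}=W+\tau.$$

For the upper bound, let $U$ be a smallest vertex cover. Lock $w$ in the rows of $U$. Lock all vetoes on rivals, except that for each edge we leave free one veto in a row of $U$. Then $w$ can be vetoed only in the $q-1$ extra rows, and each rival has $q-1$ locked vetoes. This is a weak AXp of size $W+\tau$.

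For the lower bound, take a weak AXp of smallest size. If a row locks all its $m-k$ approved entries, replace its locks by its $k$ vetoes. All scores in that row remain determined, and the size does not grow. We may thus assume that every row has a free approved position. A rival is then certain to be vetoed in a row only if that veto is locked.

There is at least one filler, and it has only $q-1$ vetoes. By Proposition 1, $w$ cannot be vetoed in a vertex row in any completion, and every rival has at least $q-1$ locked vetoes.

Let $U$ be the set of vertex rows in which $w$ is locked. Every other vertex row must lock all its vetoes. So an edge that misses $U$ has $q$ locked vetoes. The size is therefore at least $W+|U|$ plus the number of edges that miss $U$. This is at least $W+\tau$, which proves the claim.

**The gap.** Put $\varepsilon=\delta/(4(k+1))$. Since $\mathrm{opt}\le(k+1)n$, we have $\varepsilon\,\mathrm{opt}\le\delta n/4$.

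In the first case of the quoted theorem, $\tau\le2\nu\le\delta n/4$. An AXp with the stated guarantee then has size at most $W+(1-\delta/2)n$.

In the second case, $\tau\ge(1-\eta)(q-1)\nu\ge(1-\delta/4)n$ for large $\nu$. Every AXp then has size at least $W+(1-\delta/4)n$. So the size of the output distinguishes the two cases. ∎

### D Proof of Theorem 11

**Lemma 12.** *Consider $N$ sets of size $\kappa$, any two of which are disjoint or share at least $\gamma$ elements, where $1\le\gamma\le\kappa-2$. Let $2\le t\le N$ and $B=N+(t+1)\kappa+1$. One can construct in polynomial time a $(\kappa+1)$-approval election with $N+t$ voters, at least $2(\kappa+1)$ candidates and a winner $w$, such that:*

- *if some $t$ of the sets are pairwise disjoint, then $\mathrm{opt}\le B$;*
- *otherwise, $\mathrm{opt}\ge B+\gamma$.*

*Proof.* Each set has a row that approves its elements and $w$. There are $t$ extra rows, all approving the same $\kappa+1$ new candidates. We add $2B$ dummies that nobody approves. Then $w$ is disapproved exactly $t$ times and each rival at least $t$ times, so $w$ is a winner. Call a row *revealed* if all its approved entries are locked.

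Suppose that $t$ sets are pairwise disjoint. Reveal their rows and one extra row, and lock $w$ in the other set rows. This uses $B$ entries and guarantees $N$ points to $w$. Each rival is disapproved in at least $t$ revealed rows, so it scores at most $N$. Thus $\mathrm{opt}\le B$.

Now suppose that no $t$ sets are pairwise disjoint, and that $\mathcal X$ is an AXp with $|\mathcal X|<B+\gamma\le2B$. Some dummy is free in all rows. Let $v$ be the number of set rows in which $w$ is free, so that $\sigma^{\min}_{\mathcal X}(w)=N-v$. By Proposition 1, each rival must be certainly disapproved in at least $t+v$ rows.

Let $r$ be the number of revealed rows, and $r'$ the number of extra rows among them. The free dummy shows that $G:=r-t-v\ge0$. A rival $c$ that is approved in $h_c$ revealed rows must be locked in a disapproved position in at least $h_c-G$ other rows. Put $\Sigma=\sum_{c\ne w}(h_c-G)^+$. Counting locks gives $|\mathcal X|\ge(N-v)+\kappa r+r'+\Sigma$, that is,

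$$|\mathcal X|-B\ge(\kappa-1)v+\kappa(G-1)+r'-1+\Sigma.$$

We show that the right side is at least $\gamma$, which is a contradiction.

If $G=0$, then $\Sigma\ge\kappa t\ge2\kappa$, and the right side is at least $\kappa-1$. If $G\ge2$, or if $G=1$ and $v\ge1$, it is at least $\kappa-2$.

In the remaining case $G=1$, $v=0$ and $r=t+1$. The right side is then $r'-1+\Sigma$.

- If $r'\ge2$, then $\Sigma\ge\kappa+1$.
- If $r'=1$, two of the $t$ revealed sets intersect, so $\Sigma\ge\gamma$.
- If $r'=0$, two of the $t+1$ revealed sets intersect. Removing one of them lowers $\Sigma$ by at least $\gamma$, and two of the remaining $t$ sets still intersect. So $\Sigma\ge2\gamma\ge\gamma+1$. ∎

*Proof of Theorem 11.* We reduce from Clique with parameter $h$. This problem is NP-hard [12] and W[1]-hard [10]. Under the Exponential Time Hypothesis it has no algorithm running in time $f(h)\nu^{o(h)}$ on graphs with $\nu$ vertices [4].

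Let the graph have a nonempty edge set $E$, and let $3\le h\le\nu$. Put

$$t=h+\binom h2,\qquad N=h\nu+2|E|\binom h2,\qquad n=N+t.$$

Let $M$ be the least power of two with $M\ge16n^b$. Identify the vertices with distinct nonzero vectors of $\Omega=\mathbb F_2^{\log_2M}$, and let $X_v=\{y\in\Omega:\langle v,y\rangle=1\}$. Then $|X_v|=M/2$, and $|X_v\setminus X_{v'}|=M/4$ for $v\ne v'$.

Take a separate copy $\Omega_{ij}$ of $\Omega$ for each ordered pair of distinct $i,j\in\{1,\dots,h\}$. We create $N$ sets, divided into $t$ groups.

- Group $i$ has one set for each vertex $v$. It contains the copy of $X_v$ in every $\Omega_{ij}$ with $j\ne i$.
- Group $\{i,j\}$, for $i<j$, has one set for each ordered pair $(v,v')$ of adjacent vertices. It contains the complement of $X_v$ in $\Omega_{ij}$ and the complement of $X_{v'}$ in $\Omega_{ji}$.

Each group also has its own block of new elements. We add this block to all sets of the group, to bring their size to $\kappa=hM$. Every block has at least $M$ elements.

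Two sets of the same group share their block. Sets of different groups can meet only when the groups are $i$ and $\{i,j\}$ for some $j\neq i$. They are then disjoint if they assign the same vertex to $i$, and otherwise they share $M/4$ elements. So Lemma 12 applies with $\gamma=M/4$, and there are $t$ pairwise disjoint sets exactly when the graph has an $h$-clique. The election has size $\nu^{O(1)}$.

Put $\varepsilon=1/(8h(t+2))$, so that $1/\varepsilon=\Theta(h^3)$. Since $N+1\le M$, we have $B\le(t+2)hM$. Therefore

$$(1+\varepsilon)B+n^b\le B+\frac M8+\frac M{16}<B+\gamma.$$

So an AXp of size at most $(1+\varepsilon)\,\mathrm{opt}+n^b$ has size below $B+\gamma$ exactly when the graph has an $h$-clique. The same holds for an AXp of size at most $\mathrm{opt}+n^b$. Both parts of the theorem follow. ∎
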